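# A sharp $\kappa^2$ complexity bound for the explicit continuation method with the L-BFGS updating formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of Eptctr, the explicit continuation method of Luo, Lv and Xiao, for objectives that are 1-strongly convex and have a $\kappa$-Lipschitz gradient on the feasible set. We use the published parameters and keep the last secant pair when a trial step is rejected. Suppose that the feasible set has dimension at least three, $\kappa$ is large and $\varepsilon\le\kappa^{-13}$. Then the worst-case number of iterations needed to reduce the optimality gap by the factor $\varepsilon$ is $\Theta(\kappa^2\ln(1/\varepsilon))$. The same is true if the enlargement factor 2 of the time step is replaced by any positive rational power of 2. In comparison, $O(\kappa\ln(1/\varepsilon))$ iterations suffice for the same updating formula with a Wolfe line search, and for the same time-stepping scheme without the updating formula. Thus, combining the two squares the condition number.

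## 1 Introduction

We are concerned with the cost of solving

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank. The method Eptctr of Luo, Lv and Xiao [1] follows a projected gradient flow of (1), preconditioned by an L-BFGS matrix with one stored pair. It uses no line search. Its "trusty" time-stepping scheme doubles, keeps or halves the time step according to a trust-region ratio. For an $L$-Lipschitz gradient, they prove global convergence by bounding the time steps below by a multiple of $\theta^4/L^5$, where $\theta$ is a safeguard parameter. Related methods appear in [2,3]. Luo and Xiao [3] report slow progress of this update on ill-posed problems, and they switch to a Hessian preconditioner when the time step becomes small.

Up to a scalar, the matrix of [1] is the classical scaled memoryless BFGS matrix [4,5]. For full BFGS with a Wolfe line search, Ding, Jin, Yang and Zhou [7] obtain a complexity linear in the condition number from the potential function of Byrd and Nocedal [6]. Das Gupta, Freund, Sun and Taylor [8] give computer-assisted examples on which nonlinear conjugate gradient methods are slower than gradient descent. Leconte and Orban [9] give sharp bounds for trust-region methods whose model Hessians grow at a prescribed rate. We know of no earlier lower bound for Eptctr that is superlinear in the condition number.

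We show that, on strongly convex problems with condition number $\kappa$, the time-step bound of [1] can be improved to order $\kappa^{-2}$ and no further. The iteration count is then of exact order $\kappa^2\ln(1/\varepsilon)$, under the restrictions stated in the abstract and in Theorem 1. In our example, the iterates shuttle across a corridor with steep walls. Only rejected trial points reach the walls. Consequently, the walls keep the time step small but never enter a secant pair.

Prescribing a periodic run and then interpolating an objective is the technique of the nonconvex counterexamples of Powell [10], Dai [11] and Mascarenhas [12]; see also Diao [13]. Here the objective must be strongly convex, and the step lengths are dictated by the time-stepping scheme. To reach the cycle from the standard initialization, we use the interpolation theorem of Taylor, Hendrickx and Glineur [14].

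Section 2 recalls the method and constructs the example. Section 3 proves the matching bounds. Section 4 compares other step-size rules and directions, and section 5 lists the remaining questions.

## 2 The explicit continuation method and a slow cycle

### 2.1 The trusty time-stepping scheme

In orthonormal coordinates on the feasible set, the projected gradient becomes the ordinary gradient. Hence we may drop the constraint and work in dimension $n-m$. Let $\mathcal F_\kappa$ be the class of 1-strongly convex functions with $\kappa$-Lipschitz gradient, and let $f^*=\min f$. The updating formula is

$$
H(s,y)=I-\frac{ys^T+sy^T}{s^Ty}+2\frac{\|y\|^2}{(s^Ty)^2}ss^T. \tag{2}
$$

It does not change when $s$ and $y$ are rescaled separately. Starting from $H_0=I$ and $\Delta t_0=10^{-2}$, with $g_k=\nabla f(x_k)$, Eptctr computes

$$
d_k=-H_kg_k,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k},\qquad s_k=\alpha_kd_k,\qquad
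\rho_k=\frac{f(x_k)-f(x_k+s_k)}{-(1-\alpha_k/2)\,g_k^Ts_k}. \tag{3}
$$

If $\rho_k>\eta_a=10^{-6}$, it sets $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and $H_{k+1}=H(s_k,y_k)$. Otherwise, it sets $x_{k+1}=x_k$ and $H_{k+1}=H_k$. In both cases,

$$
\Delta t_{k+1}=\begin{cases}\gamma_1\Delta t_k,& |1-\rho_k|\le 1/4,\\ \Delta t_k,& 1/4<|1-\rho_k|<3/4,\\ \Delta t_k/2,& |1-\rho_k|\ge 3/4.\end{cases} \tag{4}
$$

The choice in [1] is $\gamma_1=2$. We allow every $\gamma_1>1$ with $\log_2\gamma_1$ rational. Unspecified constants in sections 2 and 3 depend only on $\gamma_1$. The safeguard $|s^Ty|>\theta\|s\|^2$ of [1], where $\theta=10^{-6}$, always holds on $\mathcal F_\kappa$.

**Remark 1.** After a rejection, the listing in [1] restores $y$ and does not mention $s$. We restore both. The proof of [1, Lemma 3] treats the stored vectors as a secant pair, and [3, Algorithm 1] explicitly keeps the direction. Our lower bound is not claimed for a code that overwrites $s$ by the rejected step or resets $H$ to $I$.

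### 2.2 The limit recursion

Our example has a small parameter $\delta$ of order $\kappa^{-1/2}$. Its gradients are nearly parallel to $(0,1,1)$, and its steps are nearly parallel to vectors $(w/\delta,\,v,\,1-v)$. Subsection 2.4 shows that, as $\delta\to0$, formula (2) acts on $u=(w,v)$ by

$$
T_\zeta u=\varphi(\zeta)\,u+\Big(0,\frac{1-\zeta}{h(\zeta)}\Big),\qquad
h(\zeta)=2(1-\zeta+\zeta^2),\qquad \varphi(\zeta)=\frac{2\zeta^2-\zeta}{h(\zeta)}, \tag{5}
$$

where $\zeta$ describes the direction of $y$. We first find a periodic orbit of these maps that is compatible with convexity. Superscripts in parentheses denote coordinates, and $R=\operatorname{diag}(-1,1)$.

A *polygon* of length $N$ is a list of edges $(u_k,\zeta_k,\ell_k,\mu_k)$, $0\le k<N$, such that $u_k=(w_k,v_k)$, $w_k\ne0$, $\ell_k>0$, $\mu_k>0$ and

$$
\sum_{k=0}^{N-1}\ell_kv_k=0,\qquad \sum_{k=0}^{N-1}\mu_k\zeta_k=0. \tag{6}
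$$

Put $z_k=\big((1-\zeta_kv_k)/w_k,\ \zeta_k\big)$, so that $z_k^Tu_k=1$. The *vertices* $\xi_k$ and the *slopes* $p_k$ are defined by

$$
\xi_0=\tfrac12\sum_{k=0}^{N-1}\ell_ku_k,\quad \xi_{k+1}=\xi_k-\ell_ku_k,\qquad
p_0=\tfrac12\sum_{k=0}^{N-1}\mu_kz_k,\quad p_{k+1}=p_k-\mu_kz_k. \tag{7}
$$

From (6), we have $\xi_N=R\xi_0$ and $p_N=Rp_0$. We extend the data to all integers $k$: adding $N$ to the index applies $R$ to $u_k,z_k,\xi_k,p_k$ and fixes $\zeta_k,\ell_k,\mu_k$.

The polygon is *admissible* if there are $N$-periodic values $\psi_k$ such that

$$
\psi_i>\psi_k+p_k^T(\xi_i-\xi_k)\qquad\text{whenever } i\not\equiv k \pmod{2N}, \tag{8}
$$

and if

$$
w_0=1,\qquad |\xi_0^{(1)}-1|<\tfrac1{20},\qquad |\ell_0-3|<\tfrac1{20},\qquad |\xi_k^{(1)}|<3\ \text{ for all }k. \tag{9}
$$

**Lemma 1.** *Consider a family of polygons with $w_0=1$, obtained from an admissible polygon by perturbing its edges and inserting at most one new edge after each of them. Assume that the perturbations tend to zero, and that $\ell u\to0$ and $\mu z\to0$ on the new edges. Then these polygons are eventually admissible.*

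**Proof.** The inequalities in (9) persist by continuity. Each old vertex is the limit of one new vertex, or of the two ends $\xi_k,\xi_{k+1}$ of a new edge. In the first case, keep the old value. In the second case, give $\xi_k$ the old value and put

$$
\psi_{k+1}=\psi_k+\tfrac12(p_k+p_{k+1})^T(\xi_{k+1}-\xi_k).
$$

These values are $N$-periodic and converge to the old ones. Thus, (8) persists for vertices with different limits. For the two ends of a new edge, both inequalities (8) hold with slack $\frac12\ell_k\mu_kz_k^Tu_k=\frac12\ell_k\mu_k>0$. ∎

**Lemma 2.** *For every sufficiently large $M$, there is an admissible polygon of length $M$ with $u_{k+1}=T_{\zeta_k}u_k$ for all $k$. Moreover, $v_0\neq0$, $\zeta_0=-1$, and one of the $\zeta_k$, denoted by $\zeta_*$, satisfies $\varphi'(\zeta_*)\ne0$.*

**Proof.** From (5), we have

$$
T_{-1}u=\tfrac12u+(0,\tfrac13),\qquad T_3u=(0,2)+\tfrac{15}{14}\big(u-(0,2)\big),\qquad T_2u=u-(0,\tfrac16).
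$$

Let $r=M-27$. Since $\varphi(0)=0$ and $\varphi'(0)=-1/2$, the equation $\varphi(\zeta_*)=-2(14/15)^r$ has, for large $M$, a solution that tends to $0$ as $M\to\infty$. Take

$$
(\zeta_0,\dots,\zeta_{M-1})=(-1,\ \underbrace{3,\dots,3}_{r},\ \zeta_*,\ \underbrace{2,\dots,2}_{25}).
$$

Applying the corresponding maps in this order sends $(w,v)$ to $(-w,\,c_M-v)$, where

$$
c_M=\frac{1-\zeta_*}{h(\zeta_*)}+2\varphi(\zeta_*)-\frac56\ \longrightarrow\ -\frac13 .
$$

Hence the orbit of $u_0=(1,c_M/2)$ satisfies $u_M=Ru_0$, and no $w_k$ vanishes. As $M\to\infty$,

$$
u_0\to(1,-\tfrac16),\quad z_0\to(\tfrac56,-1),\qquad u_{M-4}\to(-1,\tfrac12),\quad z_{M-4}\to(0,2).
$$

Firstly, form a polygon from the edges $0$ and $M-4$ alone, with $\ell_0=3$ and $\mu_0=12$. Equation (6) gives $\ell_{M-4}\to1$ and $\mu_{M-4}=6$. Its vertices tend to $(\pm1,0)$ and $(\pm2,\frac12)$, with respective slopes $(\pm5,0)$ and $(\pm5,12)$. These points lie in the interiors of the four different linear pieces of the convex function

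$$
5|\xi^{(1)}|+12\max\{\xi^{(2)}-\tfrac14,\,0\},
$$

and the slopes are its gradients there. Therefore, (8) and (9) hold for large $M$.

Now fix $M$ and insert the other edges in their places, one at a time. Give the inserted edge weights $\ell=\mu=t$, and restore (6) by changing $\ell_0$ and $\mu_0$. This is possible because $v_0\zeta_0\ne0$. By Lemma 1, each insertion preserves admissibility if its $t>0$ is small enough. ∎

### 2.3 The treatment of step lengths

The lengths $\ell_k$ in Lemma 2 were chosen freely, whereas the method chooses them by (4). We therefore put a very short edge with a very large $\zeta$ before each edge. It hardly changes the direction, but it controls the next length through $h(\zeta)$.

Fix a polygon from Lemma 2 for which $N=2M$ makes $\gamma_1^N$ an integer power of 2. For $\sigma>0$, let $a_k=\sigma^2\gamma_1^k$ for $0\le k<N$, extended with period $N$. These numbers will be the scaled time steps. Consider the system

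$$
u_{k+1}=T_{\zeta_k}u_k,\qquad \ell_{k+1}=a_{k+1}h(\zeta_k)\quad(0\le k<N),\qquad \sum_{k=0}^{N-1}\ell_kv_k=0, \tag{10}
$$

where $w_0=1$, $u_N=Ru_0$ and $\ell_N=\ell_0$.

**Lemma 3.** *For sufficiently small $\sigma>0$, an admissible polygon of length $N$ solves (10). At this solution, the Jacobian of (10) is nonsingular with respect to the $3N+1$ unknowns*

$$
U=(v_0,\ u_1,\dots,u_{N-1},\ \zeta_*,\ \ell_0,\dots,\ell_{N-1},\ \zeta_{N-1}).
$$

**Proof.** Place the edges of Lemma 2 at the even indices. For odd $k$, write $\zeta_k=Z_k/\sigma$ with $Z_k>0$. Both $T_{Z/\sigma}$ and $\sigma^2h(Z/\sigma)$ extend smoothly to $\sigma=0$, where they equal the identity and $2Z^2$. At $\sigma=0$, the first two groups of equations in (10) thus become

$$
u_{2j+2}=u_{2j+1}=T_{\zeta_{2j}}u_{2j},\qquad \ell_{2j+1}=0,\qquad \ell_{2j}=2\gamma_1^{2j}Z_{2j-1}^2\qquad(0\le j<M),
$$

with $Z_{-1}=Z_{N-1}$. We use the last equations to define the $Z_k$. Then Lemma 2 supplies a solution of the whole system. Freeze all the parameters $\zeta_{2j}$ and $Z_k$ except $\zeta_*$ and $Z_{N-1}$.

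The equations give $u_1,\dots,u_{N-1}$ and all the $\ell_k$ explicitly. After eliminating them, three equations remain at $\sigma=0$:

$$
\Pi(\zeta_*)+1=0,\qquad (\Pi(\zeta_*)-1)v_0+c(\zeta_*)=0,\qquad \sum_k\ell_kv_k=0.
$$

Here $\Pi=\prod_j\varphi(\zeta_{2j})$ and $c$ is smooth. Their Jacobian in $(\zeta_*,v_0,Z_{N-1})$ is triangular. Its diagonal entries are $-\varphi'(\zeta_*)/\varphi(\zeta_*)$, $-2$ and $4Z_{N-1}v_0$, all of which are nonzero.

The implicit function theorem now gives a solution with a nonsingular Jacobian for small $\sigma>0$. All its lengths are positive because $h>0$. On the odd edges, take $\mu_k=\sigma^2$, and restore the second equation of (6) by changing $\mu_0$. On these edges, $\ell_ku_k=O(\sigma^2)$ and $\mu_kz_k=O(\sigma)$. Lemma 1 gives admissibility. ∎

From now on, $\sigma$ is fixed. System (10) does not involve $\mu_k$ or $\psi_k$. Multiplying all of these by one large constant, we strengthen (8) to

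$$
\psi_i>\psi_k+p_k^T(\xi_i-\xi_k)+\tfrac12\|\xi_i-\xi_k\|^2\qquad (i\not\equiv k \bmod 2N). \tag{11}
$$

### 2.4 The objective function

Given a polygon and a small $\delta>0$, let $\tau_0=1$ and $\tau_{k+1}=(1-\delta^4\ell_k)\tau_k$ for all integers $k$. With $\nu_k=2\psi_k-p_k^T\xi_k$, define

$$
\begin{aligned}
X_k&=\tau_k\big(\delta^3\xi_k^{(1)},\ \delta^4\xi_k^{(2)},\ 1-\delta^4\xi_k^{(2)}\big),\\
G_k&=2\tau_k\big(\delta^3p_k^{(1)},\ 1+\delta^2p_k^{(2)}+\delta^6\nu_k,\ 1+\delta^6\nu_k\big).
\end{aligned} \tag{12}
$$

We also write $S_k=X_{k+1}-X_k$, $Y_k=G_{k+1}-G_k$ and $t_k=a_k\delta^4/2$.

**Lemma 4.** *There is a constant $C_0$ with the following property. For every sufficiently small $\delta>0$, put $L=C_0\delta^{-2}$. Then there are a polygon, which tends to that of subsection 2.3 as $\delta\to0$, and a function $F\in\mathcal F_L$ on $\mathbb R^3$ such that:*

*(i) $F(0)=0=\min F$, $\ \nabla F(X_k)=G_k$ and $F(X_k)=\tau_k^2(1+2\delta^6\psi_k)$.*

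*(ii) If Eptctr on $F$ is at $X_0$ with the matrix $H(S_{-1},Y_{-1})$ and the time step $2^it_0$ for an integer $i\ge0$, then its accepted steps are $S_0,S_1,\dots$, taken with the time steps $t_0,t_1,\dots$.*

**Proof.** *Step 1: the exact recursion.* We perturb the polygon so that

$$
S_{k+1}=-\frac{t_{k+1}}{1+t_{k+1}}H(S_k,Y_k)G_{k+1}\qquad\text{for all }k. \tag{13}
$$

Adding $N$ to the index multiplies $X_k$ and $G_k$ by $\tau_N\operatorname{diag}(-1,1,1)$. It is therefore enough to consider $0\le k<N$.

Let $U$ vary on the hypersurface $\sum\ell_kv_k=0$, near the solution of Lemma 3. Determine $\mu_0$ from (6), and keep the other $\mu_k$ and all the $\psi_k$ fixed. Put $D=\operatorname{diag}(\delta,1,1)$ and

$$
\hat s_k=-\frac{S_k}{\delta^4\tau_k\ell_k},\qquad \hat y_k=-\frac{Y_k}{2\delta^2\tau_k\mu_k},\qquad \hat g_k=\frac{G_k}{2\tau_k}.
$$

From (7) and (12), we obtain

$$
\begin{aligned}
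D\hat s_k&=(w_k,v_k,1-v_k)+O(\delta^4),\\
D^{-1}\hat y_k&=(z_k^{(1)},\zeta_k,0)+O(\delta^2),\\
D^{-1}\hat g_k&=(0,1,1)+O(\delta^2).
\end{aligned} \tag{14}
$$

All three vectors are smooth in $(U,\delta)$, including at $\delta=0$. Up to smooth errors $O(\delta^2)$, it follows that

$$
\hat s_k^T\hat y_k=1,\qquad \hat s_k^T\hat g_{k+1}=1,\qquad \hat y_k^T\hat g_{k+1}=\zeta_k,\qquad \|\hat y_k\|^2=\zeta_k^2.
$$

Write $(w^+,v^+)=T_{\zeta_k}u_k$. By (2), the vector $DH(S_k,Y_k)\hat g_{k+1}$ is also smooth, and its value at $\delta=0$ is

$$
(0,1-\zeta_k,1)+(2\zeta_k^2-\zeta_k)(w_k,v_k,1-v_k)=h(\zeta_k)\,(w^+,v^+,1-v^+).
$$

Equation (13) is equivalent to

$$
\ell_{k+1}D\hat s_{k+1}-\frac{a_{k+1}}{1+t_{k+1}}DH(S_k,Y_k)\hat g_{k+1}=0.
$$

At $\delta=0$, its left-hand side equals

$$
\ell_{k+1}\big(w_{k+1}-w^+,\ v_{k+1}-v^+,\ v^+-v_{k+1}\big)+\big(\ell_{k+1}-a_{k+1}h(\zeta_k)\big)(w^+,v^+,1-v^+).
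$$

This is an invertible matrix times the corresponding three residuals of (10). By Lemma 3 and the implicit function theorem, (13) has a solution $U(\delta)$ for small $\delta$. Conditions (9) and (11) persist with uniform margins.

*Step 2: interpolation in the plane.* Take the maximum of the function $\|\xi\|^2-C_1$ and the $2N$ quadratics

$$
\psi_k+p_k^T(\xi-\xi_k)+\tfrac12\|\xi-\xi_k\|^2 .
$$

If $C_1$ is large, then (11) shows that only the $k$-th quadratic is active near $\xi_k$. Convolve this maximum with a smooth, even probability density of small support. Near every vertex, the convolution adds the same constant, which we subtract. We obtain a smooth function $\psi$ with

$$
\psi(\xi_k)=\psi_k,\qquad \nabla\psi(\xi_k)=p_k,\qquad \nabla^2\psi\succeq I,\qquad \psi(\xi)=\|\xi\|^2-C_2+\chi(\xi),
$$

where $\chi$ has compact support. The same $C_1$ and the same density work for all small $\delta$. Thus, $C_2$, the support of $\chi$ and the $C^2$ norm of $\chi$ are bounded independently of $\delta$.

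*Step 3: the function $F$.* For $\omega\in\mathbb R^2$, let $\Psi(\omega,t)=t^2\psi(\omega/t)$ if $t\ne0$, and let $\Psi(\omega,0)=\|\omega\|^2$. This function is homogeneous of degree two, continuously differentiable, and smooth away from the origin. There its Hessian is bounded uniformly in $\delta$, and $\nabla^2_{\omega}\Psi\succeq I$. With $\tau=x^{(2)}+x^{(3)}$, define

$$
F(x)=\tau^2+2\Psi\big((x^{(1)},x^{(2)}/\delta),\ \delta^3\tau\big)+\frac{20}{\delta^2}\sum_{\pm}\max\{\pm x^{(1)}-3\delta^3\tau,\,0\}^2. \tag{15}
$$

The last term forms the walls. It is convex, and its gradient is $O(\delta^{-2})$-Lipschitz. Away from the origin, the second derivative of the first two terms in a direction $e$ is at most $O(\delta^{-2})\|e\|^2$. For small $\delta$, it is at least

$$
(2-O(\delta^3))\Big[(e^{(1)})^2+\delta^{-2}(e^{(2)})^2+(e^{(2)}+e^{(3)})^2\Big]\ge\|e\|^2 .
$$

Hence $F\in\mathcal F_L$ for a suitable $C_0$, and its minimizer is the origin. By (9), the walls vanish near each $X_k$. Evaluating and differentiating (15) at $X_k$ proves (i).

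*Step 4: the ratios.* From (i) and (14), both $F(X_k)-F(X_{k+1})$ and $-G_k^TS_k$ equal $2\tau_k^2\delta^4\ell_k(1+O(\delta^2))$. So the step $S_k$, taken with the time step $t_k$, has the ratio $1+O(\delta^2)$. It is accepted, and the time step is multiplied by $\gamma_1$.

On the other hand, (9) gives $\frac53\ell_0-\xi_0^{(1)}-3>0.86$. Consequently, for small $\delta$,

$$
F\big(X_0+\tfrac53S_0\big)-F(X_0)=\delta^4\Big[20\big(\tfrac53\ell_0-\xi_0^{(1)}-3\big)^2-\tfrac{10}3\ell_0\Big]+O(\delta^6)>0.
$$

By convexity, $F(X_0+\lambda S_0)>F(X_0)$ for all $\lambda\ge5/3$. A time step of at least $2t_0$ produces the trial step $\lambda S_0$ with $\lambda\ge2(1+t_0)/(1+2t_0)\ge5/3$. That step is rejected and the time step is halved. This continues until the time step is $t_0$.

By (13), the method then accepts $S_0,\dots,S_{N-1}$. It arrives at $X_N$ with the time step $\gamma_1^Nt_0$, which is again $t_0$ times an integer power of 2. The same estimates hold at every $X_{jN}$ after reflection and scaling. This proves (ii). ∎

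### 2.5 The treatment of the initial point

It remains to enter the cycle from $H_0=I$ and $\Delta t_0=10^{-2}$. We use [14, Theorem 4]: finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a function in $\mathcal F_\kappa$, $\kappa>1$, if and only if, for all $i$ and $j$,

$$
f_i-f_j-g_j^T(x_i-x_j)\ge\frac12\|x_i-x_j\|^2+\frac{\|g_i-g_j-(x_i-x_j)\|^2}{2(\kappa-1)}. \tag{16}
$$

The same holds for countably many triples. Indeed, by the Arzelà–Ascoli theorem, the interpolants of increasing finite subsets have a subsequence converging locally in $C^1$.

**Lemma 5.** *Let $\delta$ be sufficiently small, let $\Delta t_0/t_0$ be an integer power of 2, and let $3000L\le\kappa\le6000L$. Then there are $f\in\mathcal F_\kappa$ on $\mathbb R^3$ and $x_0$ such that $f^*=0$, $f(x_0)\le L^{12}/2$ and $f(X_k)=F(X_k)$ for $k\ge0$. The successive distinct iterates of Eptctr on $f$ are $x_0,x_1,X_0,X_1,X_2,\dots$, and from $X_0$ onward it runs as in Lemma 4(ii).*

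**Proof.** We arrange that the first two accepted steps are conjugate gradient steps on a quadratic. Put

$$
g_1=G_0-L^6\,Y_{-1}/\|Y_{-1}\|.
$$

Since $F\in\mathcal F_L$, the cosine of the angle between $S_{-1}$ and $Y_{-1}$ is at least $L^{-1/2}$. By (14), it tends to zero with $\delta$. As $\|G_0\|\le3$, the cosine between $S_{-1}$ and $-g_1$ lies in $[(3L)^{-1/2},1/2]$.

Let $d$ be the positive multiple of $S_{-1}$ with $g_1^Td=-\|g_1\|^2$. Define

$$
\beta=\|d+g_1\|^2/\|g_1\|^2,\qquad g_0=-(d+g_1)/\beta.
$$

Then we have

$$
g_0^Tg_1=0,\qquad \|g_1\|^2=\beta\|g_0\|^2,\qquad d=-g_1-\beta g_0,\qquad 4\le1+\beta\le3L. \tag{17}
$$

Choose $t'=2^{-i}\Delta t_0$ in $\big(\frac1{20L},\frac1{10L}\big]$ with $i$ an integer, and let $\alpha'=t'/(1+t')$. Recall that $\alpha_0=1/101$. Set

$$
x_1=X_0-\alpha'd,\qquad x_0=x_1+\alpha_0g_0.
$$

Let $Q$ be the symmetric matrix that equals $2I$ on the orthogonal complement of $g_0,g_1$, and whose inverse on their span is

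$$
\begin{pmatrix}\alpha_0+\alpha'\beta&\alpha'\sqrt\beta\\ \alpha'\sqrt\beta&\alpha'\end{pmatrix}
$$

in the basis $g_0/\|g_0\|,\ g_1/\|g_1\|$. This block has trace less than $1/2$ and determinant $\alpha_0\alpha'$. Thus, the eigenvalues of $Q$ lie in $[2,1100L]\subset[2,\kappa/2]$. The quadratic

$$
q(x)=F(X_0)+\tfrac12(x-X_0)^TQ(x-X_0)
$$

satisfies $\nabla q(x_0)=g_0$, $\nabla q(x_1)=g_1$ and $q(x_0)\le F(X_0)+\|g_0\|^2/4\le L^{12}/2$.

*The run on $q$.* On a quadratic, a trial step that is $\lambda$ times the exact line search step has the ratio $(1-\lambda/2)/(1-\alpha/2)$. The first step goes from $x_0$ to $x_1$ and is exact. Its ratio $1/(2-\alpha_0)$ leads to acceptance and leaves the time step unchanged.

By (2) and (17), the next direction is $d$, and its exact step size is $\alpha'$. A time step of at least $2t'$ gives $\lambda\ge2/(1+\alpha')$, so its ratio is at most $2\alpha'<\eta_a$. All these trials are rejected. The trial with the time step $t'$ is accepted, ends at $X_0$ and leaves $t'$ unchanged.

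*Joining $q$ and $F$.* Call $x_0$, $x_1$ and the above rejected trial points *far*, and give them the data of $q$. Call the origin, the points $X_k$ with $k\ge0$, and all the trial points of Lemma 4(ii) started with $t'$ *near*, and give them the data of $F$. Inequality (16) holds within each group.

A far point is at a distance $\varrho\ge\alpha'\|g_1\|/2\ge L^5/50$ from $X_0$, and its gradient has norm $O(L\varrho)$. Compare it first with the triple $(X_0,0,F(X_0))$ of $q$. In either order, (16) has slack at least $\varrho^2/4$, because

$$
\frac{\lambda-1}{2}\Big(1-\frac{\lambda-1}{\kappa-1}\Big)\ge\frac14\qquad(2\le\lambda\le\kappa/2).
$$

Since $\|H(S_k,Y_k)\|=O(L)$ by (2), every near point has norm $O(L)$. Hence every near triple differs from $(X_0,0,F(X_0))$ by $O(L^3)$ in each entry. Substituting it changes the slack by $O(L^4\varrho)$, which is less than $\varrho^2/4$ for large $L$.

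Therefore, some $f\in\mathcal F_\kappa$ interpolates all the data, and $f^*=f(0)=0$. On $f$, the method reaches $X_0$ with the stored pair $(\alpha'd,\ G_0-g_1)$. These vectors are positive multiples of $S_{-1}$ and $Y_{-1}$. Moreover, $t'/t_0$ is an integer power of 2, and it exceeds 1 for small $\delta$. The run continues as in Lemma 4(ii). ∎

## 3 Algorithm Analysis

We first sharpen the time-step estimate of [1] for convex functions. By [1, Lemma 1] and its proof, the eigenvalues of $H(s,y)$ exceed $1/2$ and are at most $2\|s\|^2\|y\|^2/(s^Ty)^2$. A secant pair of $f\in\mathcal F_\kappa$ satisfies $\|y\|^2\le\kappa s^Ty$ and $\|s\|^2\le s^Ty$. Consequently,

$$
\tfrac12I\preceq H(s,y)\preceq 2\kappa\frac{\|s\|^2}{s^Ty}I\preceq2\kappa I. \tag{18}
$$

**Lemma 6.** *Assume that $f\in\mathcal F_\kappa$ and that, for some $K\ge16$, every iteration satisfies*

$$
f(x_k+s_k)\le f(x_k)+(1-K\alpha_k)\,g_k^Ts_k. \tag{19}
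$$

*Then, with $c=\eta_a/(18(1+\log_2\gamma_1))$, we have for all $k$*

$$
\Delta t_k\ge\frac1{8K},\qquad f(x_k)-f^*\le2e^{-ck/K}\big(f(x_0)-f^*\big). \tag{20}
$$

*If $\kappa\ge4$, then (19) holds with $K=\kappa^2$.*

**Proof.** From (19) and convexity, we have $1-K\alpha_k\le(1-\alpha_k/2)\rho_k\le1$. Thus, the time step is enlarged whenever $\Delta t_k\le1/(4K)$. This proves the first bound and gives $\alpha_k\ge1/(9K)$.

By (18) and $\|g_k\|^2\ge2(f(x_k)-f^*)$, an accepted step decreases $f$ by at least

$$
\frac{\eta_a\alpha_k}{4}\|g_k\|^2\ge\frac{\eta_a}{18K}\big(f(x_k)-f^*\big).
$$

If $j$ of the first $k$ steps are accepted, then $1/(8K)\le\Delta t_0\gamma_1^j2^{j-k}$. Hence $j\ge(k-\log_2K)/(1+\log_2\gamma_1)$, and the second bound follows.

Finally, (18) gives $\|d_k\|^2\le2\kappa\,g_k^TH_kg_k$. So $\frac\kappa2\|s_k\|^2\le\kappa^2\alpha_k|g_k^Ts_k|$, and the Lipschitz continuity of the gradient yields (19) with $K=\kappa^2$. ∎

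Combining Lemmas 5 and 6, we obtain the main result.

**Theorem 1.** *Let $\log_2\gamma_1$ be a positive rational number, and apply Eptctr, as specified in subsection 2.1, to problem (1). There are positive constants $c$, $C$ and $\kappa_0$, depending only on $\gamma_1$, such that the following statements hold for all $\kappa\ge\kappa_0$.*

*(i) If the restriction of $f$ to the feasible set belongs to $\mathcal F_\kappa$, then, for every feasible $x_0$ and all $k$,*

$$
\Delta t_k\ge\frac1{8\kappa^2},\qquad f(x_k)-f^*\le2e^{-ck/\kappa^2}\big(f(x_0)-f^*\big).
$$

*(ii) For every $A$ and $b$ with $n-m\ge3$, there are $f\in\mathcal F_\kappa$ and a feasible, nonoptimal $x_0$ such that $\Delta t_k\le C/\kappa^2$ for all $k\ge C\ln\kappa$, and*

$$
f(x_k)-f^*\ge\kappa^{-12}e^{-Ck/\kappa^2}\big(f(x_0)-f^*\big)\qquad\text{for all }k.
$$

*In particular, if $n-m\ge3$ and $0<\varepsilon\le\kappa^{-13}$, the worst-case number of iterations needed for $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ is $\Theta(\kappa^2\ln(1/\varepsilon))$.*

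**Proof.** Part (i) is Lemma 6.

For part (ii), the values of $\delta$ for which $\Delta t_0/t_0$ is an integer power of 2 give a geometric sequence of values of $L$ with ratio $\sqrt2$. For large $\kappa$, one of them satisfies $3000L\le\kappa\le6000L$. Take $f$ and $x_0$ from Lemma 5, and note that $\delta^4=\Theta(\kappa^{-2})$.

The time step reaches $t_0$ after $O(\ln\kappa)$ iterations. Afterwards, it never exceeds $\gamma_1^Nt_0=O(\kappa^{-2})$. By monotonicity and Lemma 4(i),

$$
f(x_k)\ge F(X_k)\ge\tfrac12\big(1-\delta^4\max_i\ell_i\big)^{2k}\ge\tfrac12e^{-Ck/\kappa^2}.
$$

Since $f^*=0$ and $f(x_0)\le\kappa^{12}/2$, this proves the claim in $\mathbb R^3$.

For problem (1), choose orthonormal coordinates centered at a feasible point, with the first three axes in the null space of $A$. Add half the squared norm of the remaining coordinates to $f$, and start those coordinates at zero. They remain zero throughout the run.

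Finally, $\varepsilon\le\kappa^{-13}$ implies $\ln(1/\varepsilon)-12\ln\kappa\ge\frac1{13}\ln(1/\varepsilon)$. Together with (i) and (ii), this gives the last statement. ∎

## 4 Comparisons with Other Methods

The next result locates the loss in Theorem 1. Neither the updating formula nor the time-stepping scheme causes it alone, and it cannot be observed on quadratics. Part (i) uses a telescoping argument of the kind found in [6,7].

**Proposition 1.** *Let $f\in\mathcal F_\kappa$ with $\kappa\ge16$.*

*(i) Replace the time-stepping scheme by any step sizes that satisfy the Wolfe conditions with constants $0<c_1<c_2<1$. Then*

$$
f(x_k)-f^*\le e^{-c_1(1-c_2)k/(2\kappa)}\big(f(x_0)-f^*\big).
$$

*(ii) Keep the time-stepping scheme. If every $H_k$ is replaced by $I$, or if $f$ is quadratic, then (20) holds with $K=3\kappa$.*

**Proof.** (i) Let $\lambda_i=s_i^Ty_i/\|s_i\|^2\le\kappa$ and $\lambda_{-1}=\kappa$. The curvature condition gives $\lambda_i\alpha_i\|d_i\|^2\ge(1-c_2)g_i^TH_ig_i$. From (18), we obtain

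$$
\alpha_i\ge\frac{1-c_2}{2\kappa}\cdot\frac{\lambda_{i-1}}{\lambda_i}.
$$

The product of the last factors over $0\le i<k$ is at least 1, so their sum is at least $k$. The Armijo condition gives $f(x_i)-f(x_{i+1})\ge c_1\alpha_i(f(x_i)-f^*)$, and the bound follows.

(ii) For $H_k=I$, inequality (19) is immediate. Now let $f$ be quadratic with Hessian $B$, so that $y=Bs$. Put $z=(s^Tg/s^Ty)\,y$ and $e=g-z$. From (2), we have

$$
Hg=e+\frac{y^T(z-e)}{s^Ty}\,s,\qquad g^THg=\|e\|^2+\|z\|^2.
$$

Using $\|y\|^2\le\kappa s^Ty$, we get

$$
\|B^{1/2}Hg\|\le\sqrt\kappa\,(2\|e\|+\|z\|)\le\sqrt{5\kappa\,g^THg}.
$$

Thus, (19) holds with $K=3\kappa$. In both cases, the proof of Lemma 6 applies. ∎

## 5 Conclusion and Future Work

On $\mathcal F_\kappa$, Eptctr with the secant pair retained after rejections has time steps of order at least $\kappa^{-2}$. In dimension three, they can stay at that order forever. The worst-case cost at high accuracy is therefore $\Theta(\kappa^2\ln(1/\varepsilon))$, for the published parameters and for a dense set of enlargement factors. Enforcing the Wolfe conditions reduces the number of steps to $O(\kappa\ln(1/\varepsilon))$.

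The example is finely tuned and says nothing about typical performance. We have not optimized its constants or the exponent 13. It remains open whether the lower bound holds on two-dimensional feasible sets, for irrational $\log_2\gamma_1$, or under the other treatments of rejected steps mentioned in Remark 1.
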